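\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\textbf{Regulating TNCs on a Network:\\ What Can a City Guarantee Without Knowing Demand?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a monopoly transportation network company (TNC) serves a single market, a small wage floor for drivers is known to help passengers too. We ask what regulation can achieve when the platform serves a network and decides where to keep idle vehicles. With two zones, linear demand and supply, and the square-root pickup law, floors that raise employment can remove almost all passenger surplus. The best combination of a floor, a vehicle cap and a tax can attain an arbitrarily small fraction of the welfare that is feasible without subsidy.

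We then give a subsidy-free rule that leaves fares and wages to the platform and caps its profit by a formula that credits idle time. The rule uses the labor supply elasticity and a lower bound on pass-through rates, but no demand curve or value of time. Our benchmark is the highest welfare that leaves the platform a share $\delta$. In every network where waiting times are determined by the idle fleet and busy time scales with traffic, the rule secures a fraction $\delta+(1-\delta)\gamma$ of this benchmark. Here $\gamma=2/3$ for linear demand and supply, $\gamma=\ln(3/2)$ for convex log-concave curves, and $\gamma$ is explicit for any other range of pass-through rates. For small $\delta$, no deterministic rule based on one period's operating data has a better worst case over this class of cities, even if it pays subsidies.
\end{abstract}

\section{Introduction}

In 2018 and 2019, New York froze the number of ride-hailing vehicles, adopted a minimum pay standard for drivers, and introduced a surcharge on trips in Manhattan. Li, Tavafoghi, Poolla and Varaiya \cite{LTPV} compared these three instruments in a model with one platform and one market. Their cheap-lunch theorem says that a floor slightly above the unregulated wage produces more drivers and more rides. On this basis they recommend the floor.

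Two facts separate that model from the problem of a city council. First, a transportation network company (TNC) operates in many neighborhoods, and each needs its own stock of idle vehicles. The platform therefore decides which neighborhoods to serve, and regulation can change that decision. Second, the council does not know demand, least of all where there is no service. It can only audit trips, fares, hours and pay.

This paper asks how much welfare a council can secure from such audits, and by which rule. For the linear curves used in \cite{LTPV}, our rule reads
\begin{equation}\label{intro}
\text{Profit kept}\ \le\ \delta\times\Big[1.5\times(\text{Fares}-\text{Driver pay})+\text{Wage}\times\text{Idle hours}\Big],
\end{equation}
where the council chooses $\delta$ and collects any remaining profit. We call this rule the \emph{idle credit}. We compare regulations with the \emph{second best}, the highest welfare attainable with full information when profit must be at least a share $\delta$ of welfare. As in \cite{LTPV}, the platform is a monopoly and driver pay is its only cost. The results are as follows.

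\begin{itemize}
\item The benefits of a wage floor do not carry over to networks. In a city made of two markets of the type in \cite{LTPV}, every floor from just above the unregulated wage to $50\%$ above it can add drivers, lower welfare and remove almost all passenger surplus. In another such city, no combination of floor, cap and tax reaches the fraction $3\delta$ of the second best.
\item In every city of our model with linear demand and supply, the idle credit secures at least two thirds of the second best. Whenever it moves the platform away from profit maximization, it also raises the combined surplus of passengers and drivers. The welfare guarantee extends, with an explicit constant, to all curves whose pass-through rates lie between two positive bounds.
\item For small $\delta$, the guarantee is the best possible over our class of cities, among all deterministic rules that use one period's operating data. The proof uses a city with a constant wage in which the platform can serve only one of two zones.
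\end{itemize}

{\bf Related Work}: The closest work is \cite{LTPV}. Its sequel \cite{LPV} combines a wage floor with congestion charges and leaves the spatial analysis for later. Spatial pricing is studied in \cite{BCS}, and network equilibria under congestion charges are computed in \cite{LYPV}. In aggregate markets, commission caps, together with tolls if there is congestion, can reproduce second-best outcomes when they are tuned to the market \cite{ZYY,VYK}. We know of no earlier worst-case guarantee for TNC regulation on a network.

Several ingredients of our analysis are classical. Arnott \cite{Arnott} showed that first-best taxi fares leave a deficit equal to the cost of idle time. Spence \cite{Spence} showed that fixed costs lead firms to select the wrong products, which is the force behind our negative examples. The link between surplus, markups and the curvature of demand is developed in \cite{AR,WF}. In form, \eqref{intro} resembles rate-of-return regulation \cite{AJ}, with the idle fleet as the rate base.

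General mechanisms for regulating a monopoly rely on a known demand curve \cite{LM}, repeated observations \cite{VF}, or a known family of demand curves together with transfers \cite{LS}. Guo and Shmaya \cite{GS} minimize worst-case regret for a single product using price caps and subsidies. We bound a welfare ratio for many products, with observable costs and no subsidy. Our impossibility proof adapts Carroll's idea of confronting a contract with an unforeseen action \cite{Carroll}.

\section{TNC Environment}

The agents are a city council, a platform, passengers and drivers. The council announces a rule. The platform, which knows the market, then positions its idle fleet and sets fares and the wage. Passengers and drivers respond. Finally the council audits the operating data and applies the rule. Payments between the platform and the council are transfers and do not affect welfare.

Section \ref{model} presents the model and Section \ref{unreg} treats the unregulated platform. Section \ref{floor} examines the three instruments of \cite{LTPV}. Section \ref{credit} contains the two main theorems. Sections \ref{ext} and \ref{concl} give extensions and conclusions. Proofs are in the appendix.

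\section{Market Equilibrium Model on a Network}\label{model}

\subsection{Matching Passengers and Drivers: Service Plans}

There are finitely many routes $e$. The platform chooses a \emph{service plan} from an arbitrary set. A plan specifies the number $I\ge0$ of idle vehicles, the routes that are open, and the waiting time $t_e$ on each open route. It also specifies the number $T(\lambda)$ of busy vehicles needed to carry passenger flows $\lambda=(\lambda_e)\ge0$ on the open routes. The number of drivers is
\[
N=I+T(\lambda).
\]
Shutting down, with $I=0$ and no open route, is always one of the plans.

\begin{assumption}\label{A1}
In each plan, $T$ is continuous, $T(\lambda)>0$ for $\lambda\ne0$, and $T(s\lambda)=sT(\lambda)$ for $s\ge0$.
\end{assumption}

In the standard example, a plan places $I_i$ idle vehicles in each zone $i$. A route is open if its origin has idle vehicles, and its waiting time is $M_i/\sqrt{I_i}$. The function $T$ adds occupied time, pickup time and the least empty driving that balances the flows. With one zone, this gives the relation $N=I+\lambda/\mu$ of \cite{LTPV}. Our theorems allow any other dependence of waiting times on the plan.

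\subsection{Passenger and Driver Incentives}

{\bf Passenger Incentives}: Let $P_e(u)$ be the total trip cost at which $u$ passengers per unit time choose route $e$. If their value of time is $\alpha_e$, the fare that attracts the flow $\lambda_e$ is $p_e=P_e(\lambda_e)-\alpha_et_e$.

{\bf Driver Incentives}: Let $w(N)\ge0$ be the wage that attracts $N$ drivers. The marginal cost of a driver to the platform is
\[
\theta(N)=w(N)+Nw'(N).
\]
This is the wage times one plus the inverse elasticity of labor supply. In the linear specification of \cite{LTPV}, $w$ is proportional to $N$ and $\theta=2w$.

All curves are continuously differentiable on $(0,\infty)$. Each $P_e$ is nonincreasing and $w$ is nondecreasing. We call $m_e(u)=-uP_e'(u)$ and $m_0(u)=uw'(u)$ the \emph{margins} of the curves.

\begin{assumption}\label{A2}
There are constants $0<\rho\le\bar\rho<\infty$ such that, for every margin $m$, the function $m(u)u^{1-1/\bar\rho}$ is nondecreasing and $m(u)u^{1-1/\rho}$ is nonincreasing.
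\end{assumption}

For a smooth positive margin, this says that the monopoly pass-through rate $1/(1+um'/m)$ lies in $[\rho,\bar\rho]$. Linear curves, with any intercepts and slopes, have $\rho=\bar\rho=1/2$. Demand and supply functions that are convex and log-concave have $\rho=1/2$ and $\bar\rho=1$. Flat curves always qualify.

\begin{remark}
The linear curves in \cite{LTPV} are truncated when all potential passengers or drivers have joined. We use untruncated curves, so the model describes markets in which these population limits do not bind.
\end{remark}

\subsection{Profit and Welfare}

An \emph{outcome} $x$ is a plan together with a flow vector. Its profit, its user surplus and its welfare are
\begin{align*}
\Pi(x)&=\sum_e\lambda_ep_e-Nw(N),\\
U(x)&=\sum_e\int_0^{\lambda_e}\big(P_e(u)-P_e(\lambda_e)\big)\,du+\int_0^N\big(w(N)-w(u)\big)\,du,\\
W(x)&=\Pi(x)+U(x).
\end{align*}
The two parts of $U$ are the surplus of passengers and the surplus of drivers. Terms with a zero quantity are zero. We assume that in each plan the flows with positive profit form a bounded set. A \emph{city} is any collection of primitives with this property that satisfies Assumptions \ref{A1} and \ref{A2}, for fixed $\rho$ and $\bar\rho$.

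For $\delta\in(0,1)$, the second best is
\begin{equation}\label{sb}
W^*_\delta=\sup\{W(y):\ \Pi(y)\ge\delta W(y)\}.
\end{equation}
As $\delta\downarrow0$, the constraint admits every outcome with positive profit.

\section{TNC decisions in absence of regulation}\label{unreg}

\subsection{Reading Welfare from the Accounts}

For an outcome $x$ and $s>0$, let $x_s$ have the same plan and the flows $s\lambda$. Write $g(x)=\frac{d}{ds}\Pi(x_s)\big|_{s=1}$.

\begin{proposition}\label{identity}
Every outcome with $\lambda\ne0$ satisfies
\begin{equation}\label{bounds}
\rho\,(\Pi+\theta I-g)\ \le\ U\ \le\ \bar\rho\,(\Pi+\theta I-g).
\end{equation}
At a profit-maximizing outcome, $g=0$.
\end{proposition}

The proof is in Appendix A. The network and the waiting times do not appear in \eqref{bounds}. With the linear curves of \cite{LTPV}, an unregulated platform on any network generates welfare $W=\frac32\Pi+wI$.

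\subsection{Numerical Example}

The Manhattan calibration of \cite{LTPV} has a profit of \$76K per hour, a wage of \$22.6 and about 2,040 idle vehicles. The formula gives a welfare of about \$160K per hour. Direct integration of the calibrated curves agrees: passengers receive about \$26.5K and drivers about \$57.5K.

\section{TNC decisions with wage floor, cap and surcharge}\label{floor}

In this section a \emph{two-zone city} consists of two markets of the type in \cite{LTPV} that share a pool of drivers. The platform chooses $\lambda_i,I_i\ge0$, with $\lambda_i=0$ if $I_i=0$, and
\begin{equation}\label{two}
p_i=a_i-b_i\lambda_i-\frac{c_i}{\sqrt{I_i}},\qquad N=\sum_{i=1}^2(I_i+\tau_i\lambda_i),\qquad w(N)=3N.
\end{equation}
All constants are positive. Under a floor $\bar w$ the platform pays $\max\{\bar w,w(N)\}$ and may turn drivers away. We assume that it hires those with the lowest reservation wages, which is the case most favorable to the floor.

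\begin{proposition}\label{paradox}
For every $\epsilon\in(0,1/2)$ there is a two-zone city with the following property. Let $x_0$ be any unregulated optimum and let $w_0$ be its wage. Under every floor in $[(1+\epsilon)w_0,\,1.5\,w_0]$, every optimal outcome has more drivers than $x_0$, but fewer rides, lower user surplus and lower welfare. Its passenger surplus is less than $\epsilon$ times that of $x_0$.
\end{proposition}

The proof is in Appendix B. The floor enlarges the fleet, as it does in one market. The larger fleet is worth more in the second zone, whose passengers have nearly identical reservation costs and so retain almost no surplus. The platform moves there.

Careful tuning of the instruments does not solve the problem.

\begin{proposition}\label{zero}
For every $\delta\in(0,1/3]$ there is a two-zone city in which every optimal outcome has $W<3\delta W^*_\delta$, under every combination of a wage floor, a vehicle cap, and nonnegative taxes per trip or per vehicle hour. The taxes may differ between zones.
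\end{proposition}

The proof is in Appendix C. All three instruments make service harder to provide, so none of them opens a neighborhood that falls just short of breaking even.

\section{TNC decisions with idle credit}\label{credit}

\subsection{A Guarantee for Every Network}

Define the \emph{imputed welfare} of an outcome by
\begin{equation}\label{V}
V=(1+\rho)\,\Pi+\rho\,\theta(N)\,I .
\end{equation}
Under the idle credit, the platform keeps
\begin{equation}\label{rule}
\min\{\Pi,\ \delta V\}
\end{equation}
and pays the rest of $\Pi$ to the city. The city never pays the platform. For $\rho=1/2$ and $\theta=2w$, this is \eqref{intro}. Put
\begin{equation}\label{gamma}
\gamma=\frac1{\bar\rho}\int_1^{1+\rho}u^{-1/\bar\rho}\,du,\qquad \Gamma=\delta+(1-\delta)\gamma .
\end{equation}
Then $0<\gamma<\rho/\bar\rho\le1$. Linear curves give $\gamma=2/3$, and convex log-concave curves give $\gamma=\ln(3/2)$.

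\begin{theorem}\label{main}
Let $\delta\in(0,1)$. In any city, let $x$ be an outcome that maximizes \eqref{rule}. Then $\Pi(x)\ge0$, and the following hold.
\begin{enumerate}
\item[(i)] $W(x)\ge\Gamma W^*_\delta$, and the platform keeps at least $\delta\,\Gamma W^*_\delta$.
\item[(ii)] If $x_0$ maximizes $\Pi$ and $x$ does not, then
\[
U(x)\ \ge\ \frac{\rho}{\bar\rho}\,U(x_0)+\Pi(x_0)-\Pi(x).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix D. When $\rho=\bar\rho$, part (ii) is a cheap-lunch theorem for networks. Each dollar by which $\Pi$ falls gives at least a dollar to passengers and drivers together. The statement concerns their sum, not each side separately.

\textbf{Discussion:} The platform could try to inflate $V$ by hiring useless idle drivers. The rule remains valid because the platform also chooses its traffic. If more traffic would raise profit, it would raise both terms of \eqref{rule}. Hence $g\le0$ at any optimum, and Proposition \ref{identity} gives $W\ge V$. Whatever imputed welfare the platform reaches, it delivers at least that much true welfare. The rest of the proof shows that it can reach a high value of $V$ by adopting the second-best plan and rescaling the traffic.

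{\bf Example:} The Manhattan solution of \cite{LTPV} is reproduced by $P(\lambda)=38.1-0.0252\lambda$, a waiting cost of $739.5/\sqrt I$, trips of $16.3$ minutes and an hourly wage of $22.6N/5089$. With $\delta=0.1$, the idle credit raises the fleet from 5,089 to about 6,570, rides from 187 to about 220 per minute, and the wage to about \$29. Welfare rises from \$160K to about \$192K per hour. The best outcome that breaks even yields about \$254K. In this single market, a floor tuned with full information yields about \$238K and so does better than the credit. These rounded figures play no part in the proofs.

\subsection{No Rule Guarantees More}

The \emph{record} of an outcome consists of its plan, its flows, the fares actually paid, the number of drivers and the wage. A \emph{rule} is any function that assigns to each record a payoff for the platform, with $-\infty$ for a forbidden record. It may be tailored to everything about the city except the demand curves. This covers floors, caps, fare controls, commission limits, service obligations, taxes and subsidies.

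A rule \emph{guarantees} a fraction $c$ if it meets two conditions. The platform must have an optimal outcome in every city with finitely many plans. And in every city, every optimal outcome must have $W\ge cW^*_\delta$. In particular, the council cannot rely on an indifferent platform to act in the public interest.

\begin{theorem}\label{tight}
The idle credit guarantees $\Gamma$. If
\begin{equation}\label{small}
\frac{\delta}{1-\delta}<\frac{1-\gamma}{\bar\rho},
\end{equation}
then no rule guarantees more than $\Gamma$.
\end{theorem}

The proof is in Appendix E. Condition \eqref{small} always holds for small $\delta$. For linear curves, and for convex log-concave curves, it holds whenever $\delta\le1/3$. In the worst case, then, a council gains nothing by controlling fares or wages directly, or by spending public money.

\begin{remark}
Theorem \ref{tight} does not cover rules that are drawn at random, run price experiments, or learn over several periods. Its proof uses a constant wage and two mutually exclusive plans. A better constant may be possible in narrower classes of cities.
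\end{remark}

\section{Extensions}\label{ext}

\subsection{Several Driver Pools}

Suppose that each hour or district $h$ has its own labor supply curve satisfying Assumption \ref{A2}, and that $N_h=I_h+T_h(\lambda)$ with $T_h\ge0$ homogeneous of degree one. Replace $\theta I$ in \eqref{V} by $\sum_h\theta_hI_h$. The proofs of Proposition \ref{identity} and Theorem \ref{main} treat each curve separately and then add, so both results hold unchanged.

\subsection{Unknown Labor Supply Elasticity}

Suppose the council knows only that $\theta\le Kw$, and uses $\tilde V=(1+\rho)\Pi+\rho wI$ in place of $V$. Since $w$ is nondecreasing, an optimum with positive profit still has $g\le0$. Also $V/K\le\tilde V\le V$ whenever $\Pi\ge0$. The proof of Theorem \ref{main}(i) then gives $W\ge(\Gamma/K)W^*_\delta$.

\section{Conclusion}\label{concl}

On a network, regulation affects where a platform operates as well as how many drivers it hires. A wage floor can then harm passengers, and floors, caps and taxes can miss almost all attainable welfare. A profit cap that credits idle time secures a fixed fraction of the second best in every city of our model. For small $\delta$, no deterministic rule based on one period's record secures more.

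The rule rewards idle vehicles because a platform's willingness to pay for them is evidence of the surplus its service creates. The model leaves out traffic congestion, hidden operating costs and competition between platforms. It also leaves open the best guarantee for cities that obey the square-root law with no restriction on plans.

\begin{thebibliography}{99}
\bibitem{LTPV} S. Li, H. Tavafoghi, K. Poolla and P. Varaiya. Regulating TNCs: Should Uber and Lyft set their own rules? \emph{Transportation Research Part B}, 129, 2019. arXiv:1902.01076.
\bibitem{LPV} S. Li, K. Poolla and P. Varaiya. Impact of congestion charge and minimum wage on TNCs: A case study for San Francisco. arXiv:2003.02550.
\bibitem{BCS} K. Bimpikis, O. Candogan and D. Saban. Spatial pricing in ride-sharing networks. \emph{Operations Research}, 67, 2019.
\bibitem{LYPV} S. Li, H. Yang, K. Poolla and P. Varaiya. Spatial pricing in ride-sourcing markets under a congestion charge. \emph{Transportation Research Part B}, 152, 2021.
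\bibitem{ZYY} L. Zha, Y. Yin and H. Yang. Economic analysis of ride-sourcing markets. \emph{Transportation Research Part C}, 71, 2016.
\bibitem{VYK} D. Vignon, Y. Yin and J. Ke. Regulating ridesourcing services with product differentiation and congestion externality. \emph{Transportation Research Part C}, 127, 2021.
\bibitem{Arnott} R. Arnott. Taxi travel should be subsidized. \emph{Journal of Urban Economics}, 40, 1996.
\bibitem{Spence} M. Spence. Product selection, fixed costs, and monopolistic competition. \emph{Review of Economic Studies}, 43, 1976.
\bibitem{AR} S. Anderson and R. Renault. Efficiency and surplus bounds in Cournot competition. \emph{Journal of Economic Theory}, 113, 2003.
\bibitem{WF} E. G. Weyl and M. Fabinger. Pass-through as an economic tool: Principles of incidence under imperfect competition. \emph{Journal of Political Economy}, 121, 2013.
\bibitem{AJ} H. Averch and L. Johnson. Behavior of the firm under regulatory constraint. \emph{American Economic Review}, 52, 1962.
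\bibitem{LM} M. Loeb and W. Magat. A decentralized method for utility regulation. \emph{Journal of Law and Economics}, 22, 1979.
\bibitem{VF} I. Vogelsang and J. Finsinger. A regulatory adjustment process for optimal pricing by multiproduct monopoly firms. \emph{Bell Journal of Economics}, 10, 1979.
\bibitem{LS} T. Lewis and D. Sappington. Regulating a monopolist with unknown demand. \emph{American Economic Review}, 78, 1988.
\bibitem{GS} Y. Guo and E. Shmaya. Robust monopoly regulation. \emph{American Economic Review}, 115, 2025.
\bibitem{Carroll} G. Carroll. Robustness and linear contracts. \emph{American Economic Review}, 105, 2015.
\end{thebibliography}

\section*{Appendix}

We treat the two sides of the market together. A \emph{curve} $f$ is either some $P_e$ or $-w$. Its margin is $m(u)=-uf'(u)$, and its \emph{quantity} in an outcome is $\lambda_e$ or $N$. Sums over curves omit those with zero quantity. With $u$ denoting the quantity of $f$,
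\begin{equation}\label{sums}
\Pi=\sum_f uf(u)-\sum_e\alpha_et_e\lambda_e,\qquad U=\sum_f\int_0^u m(v)\,dv .
\end{equation}
The second formula follows from $f(v)-f(u)=\int_v^u m(r)\,dr/r$ by exchanging the order of integration.

Put $\beta=1/\bar\rho-1>-1$. For $\kappa>-1$ and $q>0$, let
\[
J_\kappa(q)=\int_1^q v^{\kappa-1}dv,\qquad D_\kappa(q)=qJ_\kappa(q)-q+1 .
\]
Then $q^\kappa=1+\kappa J_\kappa(q)$ and $D_\kappa'=(1+\kappa)J_\kappa$. So $D_\kappa$ is strictly convex, has its minimum $0$ at $q=1$, and tends to infinity with $q$.

\subsection*{A: Proof of Proposition \ref{identity}}

\begin{proof}
For $v\le u$, Assumption \ref{A2} gives
\[
m(u)(v/u)^{1/\rho-1}\le m(v)\le m(u)(v/u)^{\beta}.
\]
Integrating, $\rho\,um(u)\le\int_0^um\le\bar\rho\,um(u)$. Hence $\rho M\le U\le\bar\rho M$, where $M=\sum_f um(u)$.

By Assumption \ref{A1}, the outcome $x_s$ uses $I+sT$ drivers, where $T=T(\lambda)$. Therefore
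\[
g=\sum_e\lambda_ep_e-\sum_e\lambda_em_e(\lambda_e)-\theta T .
\]
Since $Nm_0(N)=(\theta-w)N$ and $N-T=I$, this gives
\begin{equation}\label{M}
M=\Pi+\theta I-g,
\end{equation}
which proves \eqref{bounds}. If $x$ maximizes profit, then $s=1$ maximizes $\Pi(x_s)$, so $g=0$.
\end{proof}

We record two more consequences of Assumption \ref{A2}. First, for $u\le1$ we have $0\le f(u)-f(1)\le m(1)\int_u^1v^{\beta-1}dv$. Hence $uf(u)\to0$ as $u\to0$, and profit is continuous in the flows. Second, for $q\ge1$,
\[
\theta(qN)-\theta(N)\ \ge\ m_0(N)\big(J_\beta(q)+q^\beta-1\big)=(1+\beta)\,m_0(N)J_\beta(q)\ \ge\ 0 .
\]
So $\theta$ is nondecreasing.

\subsection*{B: Proof of Proposition \ref{paradox}}

\begin{proof}
For small $\eta>0$, take
\[
(a_1,b_1,c_1,\tau_1)=(40,\,1,\,48,\,\eta^2),\qquad (a_2,b_2,c_2,\tau_2)=(48,\,\eta,\,48/\sqrt3,\,1).
\]
We solve the case $\eta=0$ and then pass to the limit. For $\eta=0$, let $r_i(n)$ be the largest revenue from $n$ vehicles in zone $i$.

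{\bf Zone 1}: The best flow is $\lambda_1=(20-24/\sqrt n)^+$, and $r_1(n)=\lambda_1^2$. Suppose $r_1(n)>0$, so that $u=\sqrt n>6/5$. Then
\[
n\big(24n-32-r_1(n)\big)=24(u-2)^2(u^2+4u-6),
\]
and the last factor is positive. So $r_1(n)\le24n-32$, with equality only at $n=4$.

{\bf Zone 2}: We have $r_2(n)=\max_{I\ge1/3}48(n-I)\big(1-(3I)^{-1/2}\big)$. This is a maximum of affine functions of $n$, so it is convex. It vanishes for $n\le1/3$ and is positive beyond. Taking $I=4/3$ gives $r_2(n)\ge24n-32$. Hence $r_2\ge r_1$.

For $n>1/3$, put $v=\sqrt{3I}$ at the maximizer. The first-order condition has a unique solution $v>1$, given by $n=v^2(2v-1)/3$, and $r_2'(n)=48(1-1/v)$. Thus
\[
r_2'(n)-6n=-\frac2v\,(v-2)(2v^3+3v^2+6v-12).
\]
The cubic is increasing and has its root in $(1,2)$. So $r_2(n)-3n^2$ first falls from $0$, then rises to its unique maximum $16$ at $n=4$, and then falls strictly.

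{\bf Allocation of the fleet}: Let $N=n_1+n_2$ with $r_2(N)>0$. Then
\[
r_1(n_1)+r_2(n_2)\le r_2(n_1)+r_2(n_2)\le r_2(N).
\]
The ratio $r_2(n)/n$ is strictly increasing where it is positive, so the last inequality is strict when $n_1,n_2>0$. The best revenue is therefore $r_2(N)$. It is attained only by using zone 2 alone or, when $N=4$, zone 1 alone.

Without regulation there are thus exactly two optima, each with $N=4$ and profit $16$. One has $(\lambda_1,I_1)=(8,4)$ and the other has $(\lambda_2,I_2)=(8/3,4/3)$.

Now take a floor $\bar w\in(12,18]$ and put $\bar N=\bar w/3\in(4,6]$. The profit $r_2(N)-N\max\{\bar w,3N\}$ is convex on $[0,\bar N]$ and strictly decreasing beyond. It is $0$ at $N=0$, and at least $24\bar N-32-3\bar N^2\ge4$ at $\bar N$. So the optimum places exactly $\bar N$ vehicles, all in zone 2.

{\bf Passing to the limit}: Outcomes with nonnegative profit lie in a bounded set that does not depend on $\eta$ or the floor. Set profit to $-\infty$ when $I_i=0<\lambda_i$. It is then jointly upper semicontinuous in the outcome, $\eta$ and the floor. For a fixed feasible outcome, it is continuous in $\eta$ and the floor. So if $\eta\to0$ and the floors converge, every limit point of optimal outcomes is optimal in the limiting problem.

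Without regulation, profit is at most $16-\eta\lambda_2^2$, while $(\lambda_1,I_1,\lambda_2,I_2)=(8,4,0,0)$ earns $16-O(\eta^2)$. Hence $\lambda_2\to0$, and the unregulated optima converge to the optimum in zone 1. That outcome has $4$ drivers, wage $12$, $8$ rides, passenger surplus $32$ and user surplus $32+24=56$.

Floors in the stated range have their limit points in $[12(1+\epsilon),18]$. The limiting optimum has $\bar N\ge4(1+\epsilon)$ drivers, at most $6$ rides, zero passenger surplus and user surplus $\frac32\bar N^2\le54$. The claimed comparisons of drivers, rides and surpluses are all strict in the limit. They therefore hold for small $\eta$, uniformly over the floors and the optima, since otherwise a sequence of violations would have a limit point. Finally, a floor cannot raise profit, so welfare falls as well.
\end{proof}

\subsection*{C: Proof of Proposition \ref{zero}}

\begin{proof}
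Choose $\pi>0$ with $\pi/(54+\frac32\pi)=\frac54\delta$. For small $\eta>0$, take
\[
(a_1,b_1,c_1,\tau_1)=(2\sqrt\pi,\,1,\,\eta,\,\eta),\qquad(a_2,b_2,c_2,\tau_2)=(108,\,\eta,\,72\sqrt3,\,1).
\]
The inequality of arithmetic and geometric means gives $12I+72\sqrt{3/I}\ge108$. Hence
\[
\lambda_2p_2-3(\lambda_2+I_2)^2\ \le\ -\eta\lambda_2^2-3(\lambda_2-I_2)^2,
\]
which is negative unless $\lambda_2=I_2=0$. Under any floor, closing zone 2 lowers the wage bill by at least $3(\lambda_2+I_2)^2$. It also respects any cap and does not increase taxes. So every optimum leaves zone 2 unserved. Its welfare is at most the largest gross surplus of zone 1, which is $a_1^2/2=2\pi$.

Now let $y$ have $\lambda_1=\sqrt\pi$, $I_1=\eta$ and $\lambda_2=I_2=3$. As $\eta\to0$, we have $\Pi(y)\to\pi$ and $W(y)\to54+\frac32\pi$. For small $\eta$ it follows that $\Pi(y)\ge\delta W(y)$ and $2\pi<3\delta W(y)\le3\delta W^*_\delta$.
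\end{proof}

\subsection*{D: Proof of Theorem \ref{main}}

For a curve $f$ and $u,u'>0$, let $B_f(u,u')$ be the amount by which $u'f(u')$ falls below the tangent to $v\mapsto vf(v)$ at $u$. The tangent has slope $f(u)-m(u)$, so
\[
B_f(u,u')=u'\int_u^{u'}\frac{m(v)}v\,dv-m(u)(u'-u).
\]

\begin{lemma}\label{key}
(a) For all $q>0$ we have $D_\beta(q)+\rho\ge\gamma\bar\rho\,q^{1+\beta}$, with equality at $q=1+\rho$.

(b) For every curve $f$ and all $u,u'>0$,
\[
B_f(u,u')+\rho\,um(u)\ \ge\ \gamma\int_0^{u'}m(v)\,dv .
\]
\end{lemma}

The lemma is proved in Appendix F.

\begin{proof}[Proof of Theorem \ref{main}]
Write $\Psi=\min\{\Pi,\delta V\}$. Shutting down gives $\Psi=0$, so $\Pi(x)\ge\Psi(x)\ge0$ and $W(x)\ge0$.

{\bf Imputed welfare is delivered}: Suppose $\Pi(x)>0$, so that $x$ has nonzero flows. If $g(x)>0$, a small increase of $s$ raises $\Pi(x_s)$ strictly. It does not lower $\theta(N)I$, because $N$ rises and $\theta$ is nondecreasing. Both terms of $\Psi$ then rise, which contradicts optimality. So $g(x)\le0$, and Proposition \ref{identity} gives
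\begin{equation}\label{cert}
W(x)\ \ge\ \Pi+\rho(\Pi+\theta I)=V(x)\ \ge\ \Psi(x)/\delta .
\end{equation}

{\bf High imputed welfare is available}: Let $y$ be any outcome with $\Pi(y)>0$. The profit $\Pi(y_s)$ has a nonpositive limit as $s\to0$ and is nonpositive for large $s$. So it attains its maximum at some $s>0$. Call the resulting outcome $z$. Then $\Pi(z)\ge\Pi(y)$ and $g(z)=0$.

Let $u$ and $u'$ be the quantities of a curve $f$ in $z$ and in $y$. All quantities and the total waiting cost are affine in $s$. Since $g(z)=0$, the first-order terms in \eqref{sums} cancel, and
\[
\Pi(z)-\Pi(y)=\sum_fB_f(u,u').
\]
By \eqref{M}, $V(z)=\Pi(z)+\rho\sum_fum(u)$. Lemma \ref{key}(b) now gives
\begin{equation}\label{avail}
V(z)=\Pi(y)+\sum_f\big(B_f(u,u')+\rho\,um(u)\big)\ \ge\ \Pi(y)+\gamma U(y).
\end{equation}

{\bf Part (i)}: There is nothing to prove if $W^*_\delta=0$. Otherwise take any $y$ with $\Pi(y)\ge\delta W(y)>0$, and let $z$ be as above. Then $\Pi(z)/\delta\ge W(y)$. By \eqref{avail},
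\[
V(z)\ge(1-\gamma)\Pi(y)+\gamma W(y)\ge\Gamma W(y).
\]
As $\Gamma\le1$, we get $\Psi(x)\ge\Psi(z)\ge\delta\Gamma W(y)>0$. So $\Pi(x)>0$, and \eqref{cert} gives $W(x)\ge\Gamma W(y)$. Taking the supremum over $y$ proves both claims.

{\bf Part (ii)}: We have $\Psi(x_0)\le\Psi(x)\le\Pi(x)<\Pi(x_0)$. Hence $\Psi(x_0)=\delta V(x_0)$. This is positive because $\Pi(x_0)>0$. So $\Pi(x)>0$, and \eqref{cert} gives $W(x)\ge V(x_0)$. Since $g(x_0)=0$, Proposition \ref{identity} gives $V(x_0)\ge\Pi(x_0)+(\rho/\bar\rho)U(x_0)$. Subtracting $\Pi(x)$ completes the proof.
\end{proof}

\subsection*{E: Proof of Theorem \ref{tight}}

\begin{proof}
In each plan, the payoff \eqref{rule} is continuous in the flows and is positive only on a bounded set. Shutting down gives zero. So an optimum exists when there are finitely many plans, and Theorem \ref{main} shows that the idle credit guarantees $\Gamma$.

Now assume \eqref{small}, and suppose that some rule guarantees $\Gamma'>\Gamma$.

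{\bf A family of cities}: The wage is constant and equal to $1$. There are two routes. Besides shutting down, there are two plans. Plan $j$ keeps $F$ idle vehicles and opens only route $j$, with $T(\lambda)=\lambda$ and $\alpha_jt_j=1$. The constant $F>0$ is chosen below. The cities in the family differ only in demand, so the rule is the same function in all of them.

Describe the demand on a route by its net price $h=P-2$. An outcome with flow $\lambda$ on that route has
\[
\Pi=\lambda h(\lambda)-F,\qquad W=\int_0^\lambda h(v)\,dv-F .
\]
Its record is determined by the plan, $\lambda$ and $h(\lambda)$.

For $\ell,\pi>0$ and $\kappa\in[\beta,1/\rho-1]$, define
\[
h_{\kappa,\ell,\pi}(\lambda)=\frac\pi\ell\big(1-J_\kappa(\lambda/\ell)\big).
\]
Its margin is $(\pi/\ell)(\lambda/\ell)^\kappa$, so Assumption \ref{A2} holds. At $\lambda=q\ell$,
\begin{equation}\label{power}
\lambda h(\lambda)=\pi\big(1-D_\kappa(q)\big),\qquad W=\pi\,\omega_\kappa(q)-F,
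\end{equation}
where
\[
\omega_\kappa(q)=\int_0^q\big(1-J_\kappa(v)\big)dv=1-D_\kappa(q)+\frac{q^{1+\kappa}}{1+\kappa}.
\]
Since $D_\kappa\to\infty$, the net price is eventually negative. So the profitable flows are bounded, and the continuous function $\omega_\kappa$ is bounded above.

{\bf The benchmark}: Let $h_0=h_{\beta,1,1}$ and $q^*=1+\rho$, and abbreviate $J=J_\beta(q^*)$. With demand $h_0$, the flow $q^*$ gives user surplus $U^*=\bar\rho(q^*)^{1+\beta}=\bar\rho q^*(1+\beta J)$. By Lemma \ref{key}(a), $\gamma U^*=D_\beta(q^*)+\rho=q^*J$. The net revenue is therefore
\[
q^*h_0(q^*)=q^*(1-J)=1+\rho-\gamma U^*=\frac{1-\gamma}{\bar\rho}\,U^* .
\]
Set
\[
F=q^*h_0(q^*)-\frac{\delta}{1-\delta}U^*,\qquad W^\circ=\frac{U^*}{1-\delta}.
\]
By \eqref{small}, $F>0$. The outcome just described has welfare $W^\circ$ and profit $\delta W^\circ$. Moreover, $1+\rho-F=\Gamma W^\circ$. So in every city of the family in which one route has demand $h_0$, every optimal outcome satisfies
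\begin{equation}\label{need}
W\ \ge\ 1+\rho-F+\xi\ >\ 0,\qquad\text{where }\xi=(\Gamma'-\Gamma)W^\circ>0 .
\end{equation}

{\bf A sequence of demand curves}: Start with demand $h_0$ on both routes. By \eqref{need}, an optimal outcome has a positive flow $\lambda_0$ on some route. Call it route 1. We keep demand $h_0$ on route 2 and change the demand on route 1 repeatedly.

Suppose that, with demand $h_n$ on route 1, a flow $\lambda_n>0$ on that route is optimal. Let $h_{n+1}$ be any admissible curve with $h_{n+1}(\lambda_n)=h_n(\lambda_n)$. The old optimal record is still available. It still pays at least as much as shutting down or any outcome of plan 2, because those records have not changed. An optimum exists in the new city, so some optimum uses plan 1. Let $\lambda_{n+1}$ be its flow. It is positive by \eqref{need}.

Put $\pi_{n+1}=\lambda_nh_n(\lambda_n)$. If $\pi_{n+1}\le0$, take $h_{n+1}$ constant. Every outcome of plan 1 then has negative welfare, which contradicts \eqref{need}. So $\pi_{n+1}>0$, and we take
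\[
h_{n+1}=h_{\kappa,\lambda_n,\pi_{n+1}},\qquad\kappa=1/\rho-1 .
\]
This curve agrees with $h_n$ at $\lambda_n$, so the construction continues forever.

{\bf The contradiction}: For $n\ge1$ let $q_n=\lambda_n/\lambda_{n-1}$. By \eqref{power},
\[
\pi_1\le1,\qquad\pi_{n+1}=\pi_n\big(1-D_\kappa(q_n)\big).
\]
Hence $0<\pi_n\le1$ for all $n\ge1$. Since $\omega_\kappa(1)=1+\rho$, inequality \eqref{need} becomes
\begin{equation}\label{last}
\pi_n\,\omega_\kappa(q_n)\ \ge\ \omega_\kappa(1)+\xi .
\end{equation}
In particular $\omega_\kappa(q_n)\ge\omega_\kappa(1)+\xi$. By continuity, the $q_n$ stay away from $1$. So $D_\kappa(q_n)\ge d$ for some $d>0$ that does not depend on $n$, and $\pi_n\to0$. As $\omega_\kappa$ is bounded above, this contradicts \eqref{last}.
\end{proof}

\subsection*{F: Proof of Lemma \ref{key}}

\begin{proof}
(a) The derivative of $(D_\beta(q)+\rho)/q^{1+\beta}$ has the sign of
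\[
qD_\beta'(q)-(1+\beta)\big(D_\beta(q)+\rho\big)=(1+\beta)(q-1-\rho).
\]
So the minimum is at $q=1+\rho$. There $D_\beta(q)+\rho=qJ_\beta(q)$, and the substitution $v\mapsto q/v$ shows that the minimum value is
\[
q^{-\beta}J_\beta(q)=\int_1^qv^{-1-\beta}dv=\gamma\bar\rho .
\]

(b) The left side minus the right side is
\[
u'\int_u^{u'}\frac{m(v)}v\,dv-\gamma\int_0^{u'}m(v)\,dv+m(u)\big((1+\rho)u-u'\big).
\]
In the two integrals, the total weight on $m(v)$ is nonpositive for $v<u$. For $u<v<u'$ it is $u'/v-\gamma>0$, and for other $v>u$ it is zero. Let $\hat m(v)=m(u)(v/u)^\beta$. By Assumption \ref{A2}, $m\le\hat m$ on $(0,u)$ and $m\ge\hat m$ on $(u,\infty)$. So replacing $m$ by $\hat m$ does not increase the expression. With $q=u'/u$, the result is
\[
um(u)\big(D_\beta(q)+\rho-\gamma\bar\rho\,q^{1+\beta}\big),
\]
which is nonnegative by part (a).
\end{proof}

\end{document}
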